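# Portfolio optimization under a minimax rule: an elementary derivation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meng, Yang, Yang and Yu determined all the efficient portfolios of the bi-criteria model in which short selling is allowed and risk is the largest deviation of an individual position. We give a simpler proof under the same assumptions: the individual deviations are finite and positive, and the expected return rates are not all equal. A single termwise inequality, together with its case of equality, solves all the weighted sum problems and identifies the efficient portfolios and the efficient frontier. No subgradients, optimality conditions or scalarization theorem are needed. We also recover the vertices, extreme directions and dimensions of the pieces of the efficient set, and the generalized Two-fund Theorem.

**Keywords:** minimax rule · deviation measure · efficient frontier · bi-criteria optimization

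## 1 Introduction

Since Markowitz [1], portfolio selection has been studied as a compromise between expected return and risk. For some measures of risk, the efficient portfolios can be written down explicitly. Merton [2] did this for the variance. Cai et al. [3] did it, without short selling, for the largest absolute deviation of an individual position.

Meng et al. [4] treated the latter model with short selling and with a general deviation measure in the sense of Rockafellar et al. [5]. Their main result lists the solutions of every weighted sum problem [4, Theorem 3.1] and assembles them into the efficient set and the efficient frontier [4, Theorem 3.2]. Their proof, the only one known to us, has three stages. A scalarization theorem reduces efficiency to weighted sum problems. The optimality theorem of convex programming and the subdifferential formula for a maximum then produce a multiplier system. Finally, this system is solved in four cases.

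In this paper we avoid all three stages. A portfolio divided by its own risk lies in a fixed box, and a linear function is maximized over a box one coordinate at a time. This gives a family of lines that bound return in terms of risk, and it shows which portfolios lie on each line (Lemma 3.1). Those portfolios solve the weighted sum problems. They also attain every feasible level of risk, so no other portfolio is efficient. Equal expected return rates need no special treatment.

The ingredients are classical. The inequality is the Hölder-type inequality between a gauge and its polar [6, Section 15], a form of weak duality. The threshold rule in its case of equality is that of the continuous knapsack problem (Dantzig [7]). The normalization is in the spirit of Charnes and Cooper [8], and maximizing excess return per unit of deviation is the idea behind the master funds of Rockafellar et al. [9]. The theorems, the corollary and the functions $g$ and $h$ below are due to [4]. Our contribution is the shorter derivation, which assumes no result of [4].

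Section 2 states the model. Section 3 contains the proofs, with the theorems and the corollary numbered as in [4]. Section 4 concludes.

We write $e=(1,\dots,1)^T\in\mathbb R^n$ and denote the $j$-th unit vector by $e_j$. Inequalities between vectors are componentwise. The convex hull, the affine hull and the convex cone (with the origin) generated by a set $A$ are $\operatorname{conv}A$, $\operatorname{aff}A$ and $\operatorname{cone}A$. The dimension of $A$ is that of $\operatorname{aff}A$.

## 2 The portfolio optimization model

Let $R_1,\dots,R_n$ be the random return rates of $n$ assets, and let $\mathcal D$ be a deviation measure [5]. We use only that $\mathcal D$ is nonnegative and positively homogeneous. Put
$$r_j=\mathrm E(R_j),\qquad \underline q_j=\mathcal D(R_j),\qquad \overline q_j=\mathcal D(-R_j).$$
As in [4], we assume throughout that
$$0<\underline q_j,\overline q_j<+\infty\ \text{ for all } j,\qquad r_1\le\dots\le r_n,\qquad r_1<r_n. \tag{1}$$

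A portfolio $x\in\mathbb R^n$ is *feasible* if $\langle e,x\rangle=1$. Its expected return rate and its risk are
$$\pi(x)=\langle r,x\rangle,\qquad \omega(x)=\max_j\mathcal D(x_jR_j)=\max_j\max\{\underline q_jx_j,\,-\overline q_jx_j\}.$$
The function $\omega$ is positively homogeneous and is positive away from the origin. With $a_j=1/\underline q_j$ and $b_j=1/\overline q_j$, the set $\{y\mid\omega(y)\le1\}$ is the box
$$B=[-b_1,a_1]\times\dots\times[-b_n,a_n].$$

A feasible $x$ is *efficient* if no feasible $x'$ satisfies $\omega(x')\le\omega(x)$ and $\pi(x')\ge\pi(x)$ with at least one strict inequality. Let $\mathbf{EP}$ be the set of efficient portfolios, and let $\mathbf{EF}=\{(\omega(x),\pi(x))\mid x\in\mathbf{EP}\}$ be the efficient frontier. For $\lambda>0$, let $E(\lambda)$ be the solution set of the weighted sum problem
$$\text{minimize }\ \lambda\omega(x)-\pi(x)\quad\text{subject to }\ \langle e,x\rangle=1. \tag{2}$$

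## 3 Elementary Derivation of Efficient Portfolios and Efficient Frontier

Each threshold $t\in\mathbb R$ determines a face of $B$ and a set of feasible portfolios:
$$F(t)=\{y\in B\mid y_j=a_j\text{ if }r_j>t,\ \ y_j=-b_j\text{ if }r_j<t\},$$
$$P(t)=\{y/\langle e,y\rangle\mid y\in F(t),\ \langle e,y\rangle>0\}.$$
Let $v(t)$ be the largest element of $F(t)$. Its $j$-th entry is $a_j$ if $r_j\ge t$ and $-b_j$ otherwise. Define
$$h(t)=\langle e,v(t)\rangle,\qquad g(t)=\langle r-te,v(t)\rangle=\sum_{j=1}^n\max\{(r_j-t)a_j,\ (t-r_j)b_j\}.$$
Then $h$ is nonincreasing, and $g$ is continuous and, by (1), positive.

Fix an auxiliary number $r_{n+1}>r_n$. As $h(r_1)>0>h(r_{n+1})$, there is a unique $m\in\{1,\dots,n\}$ with
$$h(r_m)>0\ge h(r_{m+1}).$$
In particular, $r_m<r_{m+1}$. For $k\le m$, put
$$\eta(k)=\max\{j\mid r_j=r_k\},\qquad p^k=v(r_k)/h(r_k).$$
In [4], $p^k$ is written $x^{i-1,i}$, where $i$ is the least index with $r_i=r_k$.

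The derivation rests on the following lemma.

**Lemma 3.1.** *For every $t\in\mathbb R$ and every feasible $x$,*
$$\pi(x)\le g(t)\,\omega(x)+t, \tag{3}$$
*with equality if and only if $x\in P(t)$. Moreover, if $x=y/\langle e,y\rangle$ with $y\in F(t)$ and $\langle e,y\rangle>0$, then*
$$\omega(x)=1/\langle e,y\rangle\quad\text{and}\quad y=x/\omega(x). \tag{4}$$

*Proof.* Since some $r_j$ differs from $t$, every $y\in F(t)$ has $\omega(y)=1$. This gives (4). Consequently, a feasible $x$ lies in $P(t)$ if and only if $x/\omega(x)\in F(t)$.

Now let $x$ be feasible and put $y=x/\omega(x)\in B$. Then
$$g(t)-\frac{\pi(x)-t}{\omega(x)}=\langle r-te,\,v(t)-y\rangle=\sum_{r_j>t}(r_j-t)(a_j-y_j)+\sum_{r_j<t}(t-r_j)(y_j+b_j).$$
All the terms on the right are nonnegative, and they all vanish exactly when $y\in F(t)$. □

Next we record the slopes and the risk levels at which equality occurs.

**Lemma 3.2.**

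(a) *$g$ is strictly decreasing on $(-\infty,r_m]$ and maps this interval onto $[g(r_m),+\infty)$.*

(b) *The range of $\omega$ on $P(r_k)$ is $[1/h(r_k),\,1/h(r_{\eta(k)+1})]$ if $r_k<r_m$, and $[1/h(r_m),+\infty)$ if $r_k=r_m$.*

*Proof.* (a) For $s<t\le r_m$, we have $h(t)>0$ and
$$g(s)\ge\langle r-se,v(t)\rangle=g(t)+(t-s)h(t).$$
So $g(s)>g(t)$, and $g(s)\to+\infty$ as $s\to-\infty$. Continuity gives the range.

(b) The face $F(r_k)$ is the box $\{y\mid v(r_{\eta(k)+1})\le y\le v(r_k)\}$. On it, $\langle e,y\rangle$ has range $[h(r_{\eta(k)+1}),h(r_k)]$. The left endpoint is positive if $r_k<r_m$ and nonpositive if $r_k=r_m$. Now apply (4). □

We can now solve (2).

**Theorem 3.1.** *Under (1), $E(\lambda)\neq\emptyset$ if and only if $\lambda\ge g(r_m)$. In that case $E(\lambda)=P(t)$, where $t$ is the unique number with $t\le r_m$ and $g(t)=\lambda$. Explicitly, $E(\lambda)$ consists of the vectors*
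$$x_j=\left(\frac{1-\theta_j}{\underline q_j}-\frac{\theta_j}{\overline q_j}\right)\Big/\sum_{i=1}^n\left(\frac{1-\theta_i}{\underline q_i}-\frac{\theta_i}{\overline q_i}\right),\qquad j=1,\dots,n, \tag{5}$$
*with $\theta\in[0,1]^n$ restricted as follows.*

(a) *If $\lambda>g(r_1)$, then $\theta=0$. Thus $E(\lambda)=\{p^1\}$.*

(b) *If $g(r_k)<\lambda<g(r_{k-1})$ with $2\le k\le m$, then $\theta_j=1$ for $j<k$ and $\theta_j=0$ for $j\ge k$. Thus $E(\lambda)=\{p^k\}$.*

(c) *If $\lambda=g(r_k)$ with $r_k<r_m$, then $\theta_j=1$ for $r_j<r_k$ and $\theta_j=0$ for $r_j>r_k$.*

(d) *If $\lambda=g(r_m)$, then $\theta_j=1$ for $r_j<r_m$, $\theta_j=0$ for $r_j>r_m$, and the denominator in (5) is positive.*

*Proof.* If $\lambda\ge g(r_m)$, Lemma 3.2 (a) provides $t$. By Lemma 3.1, $\lambda\omega-\pi\ge-t$ on the feasible set, with equality exactly on $P(t)$. This set is nonempty because $h(t)>0$. Hence $E(\lambda)=P(t)$.

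If $\lambda<g(r_m)$, then on $P(r_m)$ the objective equals $(\lambda-g(r_m))\,\omega-r_m$. This is unbounded below by Lemma 3.2 (b), so $E(\lambda)=\emptyset$.

Formula (5) is the definition of $P(t)$ with $y_j=(1-\theta_j)a_j-\theta_jb_j$. Items (a)–(d) spell it out for $t<r_1$, $r_{k-1}<t<r_k$, $t=r_k<r_m$ and $t=r_m$, respectively. When $t<r_m$, the denominator is automatically positive, since every $y\in F(t)$ satisfies $y\ge v(r_m)$. □

**Remark 3.1.** If $t\le r_m$ is read as a fictitious risk-free rate, then $P(t)$ is the set of feasible portfolios maximizing the ratio $(\pi(x)-t)/\omega(x)$, and $g(t)$ is the maximum. In such a portfolio, every position with $r_j\ne t$ has deviation exactly $\omega(x)$. This is the near risk parity observed in [4].

The finer structure of the solution sets is inherited from the box.

**Corollary 3.1.** *Assume (1) and fix $k\le m$. Put $E=E(g(r_k))$, $F=F(r_k)$, $I^0=\{j\mid r_j=r_k\}$ and $\rho(x)=(\pi(x)-r_k)/g(r_k)$.*

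(i) *$x\in E$ if and only if $\langle e,x\rangle=1$ and $\omega(x)=\rho(x)$.*

(ii) *$E$ is the polyhedron defined by $\langle e,x\rangle=1$ and*
$$x_j=-b_j\rho(x)\ \ (r_j<r_k),\qquad -b_j\rho(x)\le x_j\le a_j\rho(x)\ \ (j\in I^0),\qquad x_j=a_j\rho(x)\ \ (r_j>r_k).$$
*It is bounded if and only if $r_k<r_m$, and its risk levels are those in Lemma 3.2 (b).*

(iii) *The vertices of $E$ are the points $y/\langle e,y\rangle$ with $y\in F$, $\langle e,y\rangle>0$ and $y_j\in\{-b_j,a_j\}$ for all $j$. One of them is $p^k$. If $r_k<r_m$, there are $2^{|I^0|}$ of them.*

(iv) *If $r_k=r_m$, the extreme directions of $E$ are the positive multiples of those $y\in F$ that satisfy $\langle e,y\rangle=0$ and have $-b_j<y_j<a_j$ for at most one $j$.*

(v) *$E$ has dimension $|I^0|$, and $\operatorname{cone}(E-p^k)=\operatorname{cone}\{p^k-e_j\mid j\in I^0\}$.*

(vi) *If $I^0=\{k\}$, then $E=[p^k,p^{k+1}]$ for $k<m$, and $E=\{p^m+s(p^m-e_m)\mid s\ge0\}$ for $k=m$.*

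*Proof.* By Theorem 3.1, $E=P(r_k)$. So (i) is the case of equality in Lemma 3.1.

(ii) Points of $E$ solve the system by (i) and (4). Conversely, for any solution $x$, the inequalities for $j=k$ force $\rho(x)\ge0$, and $\rho(x)=0$ would force $x=0$. Hence $\rho(x)>0$ and $x/\rho(x)\in F$, which gives $x\in P(r_k)$. The assertion on boundedness follows from Lemma 3.2 (b).

(iii) Let $F_+=\{y\in F\mid\langle e,y\rangle>0\}$. The maps $y\mapsto y/\langle e,y\rangle$ and $x\mapsto x/\rho(x)$ are inverse bijections between the convex sets $F_+$ and $E$. Each divides its argument by a positive affine function, and so sends the open segment between two points to the open segment between their images. Hence extreme points correspond. Since $F_+$ is open relative to $F$, its extreme points are the vertices of $F$ that it contains. If $r_k<r_m$, then $F_+=F$.

(iv) Let $G=\{y\in F\mid\langle e,y\rangle=0\}$. On $G$ we have $\pi(y)=\langle r-r_ke,y\rangle=g(r_k)>0$. The recession cone of $E$ is defined by the homogeneous form of the system in (ii). It therefore equals $\{sy\mid s\ge0,\ y\in G\}$, and $G$ is its section by the hyperplane $\pi=g(r_k)$. So its extreme rays are the rays through the vertices of $G$.

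If two coordinates $y_i,y_j$ of a point $y\in G$ lie strictly between their bounds, then $y\pm\varepsilon(e_i-e_j)\in G$ for small $\varepsilon>0$, and $y$ is not a vertex. Otherwise, the active bounds and the equation $\langle e,y\rangle=0$ determine $y$, so it is a vertex.

(v) Suppose that $y=v(r_k)-\sum_ju_je_j$ and $\langle e,y\rangle>0$. Since $v(r_k)=(\langle e,y\rangle+\sum_ju_j)\,p^k$, we have
$$\frac{y}{\langle e,y\rangle}=p^k+\sum_j\frac{u_j}{\langle e,y\rangle}\,(p^k-e_j). \tag{6}$$
For $y\in F_+$, the vector $u$ is nonnegative and supported on $I^0$. Moreover, $u=\varepsilon e_j$ occurs for each $j\in I^0$ and small $\varepsilon>0$. This proves the equality of the cones. Their generators $p^k-e_j$ are linearly independent. Indeed, if $\sum_{j\in I^0}\alpha_j(p^k-e_j)=0$, then any coordinate outside $I^0$ gives $\sum\alpha_j=0$, whence $\sum\alpha_je_j=0$.

(vi) For $k<m$, $E$ is bounded with vertices $p^k$ and $p^{k+1}$. For $k=m$, (ii) and (v) show that $E$ is an unbounded convex subset of the stated half-line and contains its endpoint. □

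We now determine $\mathbf{EP}$ and $\mathbf{EF}$. The corollary is needed only to describe the shapes of the pieces.

**Theorem 3.2.** *Assume (1). Let $J_k=[1/h(r_k),1/h(r_{k+1})]$ for $k<m$, and let $J_m=[1/h(r_m),+\infty)$. Then*
$$\mathbf{EP}=\bigcup_{k=1}^mE(g(r_k)),\qquad \mathbf{EF}=\bigcup_{k=1}^m\{(s,\ g(r_k)s+r_k)\mid s\in J_k\}. \tag{7}$$
*If $m'$ distinct values of $r_j$ lie below $r_m$, then $\mathbf{EP}$ is made up of $m'$ bounded polyhedra and one unbounded polyhedron, and $\mathbf{EF}$ of $m'$ closed segments and one closed half-line. Whenever $2\le k\le m$ and $r_{k-1}<r_k$,*
$$E(g(r_{k-1}))\cap E(g(r_k))=\{p^k\}.$$
*In particular, if $r_1<\dots<r_m$, then $m'=m-1$ and*
$$\mathbf{EP}=\bigcup_{k=1}^{m-1}[p^k,p^{k+1}]\ \cup\ \{p^m+s(p^m-e_m)\mid s\ge0\}.$$

*Proof.* Every point of $E(g(r_k))=P(r_k)$ is efficient, because it minimizes $g(r_k)\omega-\pi$ and $g(r_k)>0$. By Lemma 3.2 (b), every $s\in J_k$ is the risk of such a point, and its expected return rate is $g(r_k)s+r_k$. This proves both inclusions $\supset$ in (7).

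Conversely, let $x$ be efficient and put $s=\omega(x)$. Since $1=\sum_jx_j\le s\sum_ja_j=s\,h(r_1)$, the number $s$ lies in some $J_k$. Choose $x'\in P(r_k)$ with $\omega(x')=s$. By (3),
$$\pi(x)\le g(r_k)s+r_k=\pi(x').$$
Efficiency forces equality, so $x\in P(r_k)$ by Lemma 3.1. This proves (7).

By Lemma 3.2, distinct values $r_k\le r_m$ give distinct slopes and nondegenerate risk intervals with disjoint interiors. The number and the shapes of the pieces then follow from Corollary 3.1 (ii) and (vi). Finally, if $r_{k-1}<r_k$, then $F(r_{k-1})\cap F(r_k)=\{v(r_k)\}$. By (4), this yields $P(r_{k-1})\cap P(r_k)=\{p^k\}$. □

For completeness, we also derive the generalized Two-fund Theorem. Its proof uses three standard facts, which were not needed above.

- A closed convex set containing a half-line recedes in the direction of that half-line [6, Theorem 8.3].
- A nonempty closed convex set containing no line is the sum of the convex hull of its extreme points and the cone generated by its extreme directions [6, Theorem 18.5].
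- A finitely generated convex set is polyhedral, hence closed [6, Theorem 19.1].

**Theorem 3.3.** *Assume (1). Let $V$ be the set of all vertices of the sets $E(g(r_k))$, $k\le m$, and let $W$ contain one vector for each extreme direction of $E(g(r_m))$. Put*
$$Q=\operatorname{conv}V+\operatorname{cone}W,\qquad K=\operatorname{cone}(V-p^1)+\operatorname{cone}W,$$
$$C=\operatorname{cone}\{p^j-e_j\mid j\le m\},\qquad C_1=\operatorname{cone}\{p^1-e_j\mid j\le m\}.$$
*Then $\mathbf{EP}$ has dimension $\min\{m,n-1\}$. The polyhedron $Q$ is the smallest closed convex set containing $\mathbf{EP}$, and the polyhedral cone $K$ is the smallest closed convex cone containing $\mathbf{EP}-p^1$. Moreover,*
$$\mathbf{EP}\subset Q\subset p^1+K\subset p^1+C\subset p^1+C_1 .$$

*Proof.* The sets $V$ and $W$ are finite, so $Q$, $K$ and $C$ are polyhedral. Each $E(g(r_k))$ has a vertex and thus contains no line. Hence $\mathbf{EP}\subset Q$, and clearly $Q\subset p^1+K$. A closed convex set containing $\mathbf{EP}$ contains $V$ and recedes in every direction in $W$, so it contains $Q$. In the same way, a closed convex cone containing $\mathbf{EP}-p^1$ contains $V-p^1$ and $W$, so it contains $K$.

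Since $p^j=p^k$ whenever $r_j=r_k$, Corollary 3.1 (v) gives $E(g(r_k))\subset p^k+C$. Also $p^{k+1}\in E(g(r_k))$ for $k<m$. Induction on $k$ yields $\mathbf{EP}\subset p^1+C$, and therefore $K\subset C$. For $j\le m$, formula (6) with $k=1$ and $y=v(r_j)$ shows that $p^j-p^1\in C_1$. Adding $p^1-e_j$ gives $p^j-e_j\in C_1$, so $C\subset C_1$.

It follows that $\operatorname{aff}\mathbf{EP}\subset\operatorname{aff}\{p^1,e_1,\dots,e_m\}$. Equality holds because $p^1\in\mathbf{EP}$ and, by Corollary 3.1 (v), $e_k\in\operatorname{aff}E(g(r_k))$ for $k\le m$. If $m<n$, this affine set has dimension $m$, since the last entry of $p^1$ is nonzero. If $m=n$, it is the hyperplane $\langle e,x\rangle=1$. □

**Remark 3.2.** The proof of Theorem 3.3 and the section of the recession cone in Corollary 3.1 (iv) follow the corresponding arguments of [4] in condensed form. Decompositions of type (6) also appear there. The change of method lies in the proofs of Theorems 3.1 and 3.2, and in reading the vertices off the box.

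## 4 Conclusions

We rederived the efficient portfolios and the efficient frontier of Meng et al. under their assumptions (1), including asymmetric deviations and ties among the expected return rates. Theorem 3.1 and the formulas (7) require only the termwise inequality (3) and the intermediate value theorem. The fact that every efficient portfolio solves a weighted sum problem, which is the starting point of [4], comes out here as a consequence.
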